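\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax \let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^\top}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\vt}{\vartheta}
\newcommand{\kd}{k_{\mathrm d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}

\title{\textbf{The Price of Low Adaptation Gain in Adaptive Safety}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive control barrier functions tie the adaptation gain to the initial state, and high order tuners have been proposed to ease the resulting demand for large gains. This paper determines what a small gain costs. We assume exact measurements, unconstrained inputs, a compact safe set, and constant parameters in a known ellipsoid. For matched uncertainty and a measured barrier derivative, we construct a safety filter for any gain and any number of low-pass stages. Without excitation, it keeps the whole safe set invariant, equals the known-parameter filter after a finite time, and has uniformly bounded total conservatism. A scalar test plant gives a lower bound for every controller of the same gain. On that plant, with $p$ parameters in a ball of radius $R$, regressors bounded by one, and first order gain $\gamma$, the minimax total conservatism at the nominal parameter is exactly $pR/(2\gamma)$. For high order tuners we determine it within a factor of $25/16$. For fully actuated robots whose admissible inertia matrices are uniformly positive definite, safety and finite-time recovery hold without acceleration measurements, and the excess torque accumulated by time $T$ is $O(\log^2T)$.
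\end{abstract}

\section{Introduction}

A safety filter built from a control barrier function (CBF) changes a desired input as little as is needed to keep a set invariant \cite{Ames}. When the model has unknown parameters, the filter must sometimes intervene where full knowledge would show intervention to be unnecessary. Adaptation is meant to remove this excess. Fast adaptation, however, makes the input sensitive to every error in the data.

Adaptive CBFs \cite{Taylor} and robust adaptive CBFs \cite{Lopez} certify safety when the adaptation gain is large relative to the initial safety margin. Methods that place a bound on the estimation error in the constraint can keep the whole safe set invariant \cite{Isaly,CohenUQ,Gutierrez,Dorsey}, but their margins are shown to vanish under excitation conditions. The triggered least squares scheme of \cite{Shen} removes the effect of the uncertainty in finite time without excitation. It needs a known input matrix and a strictly safe start, and it solves the normal equations exactly, with no bound on its sensitivity to the data. On the negative side, \cite{Saligrama} proves regret lower bounds when safety restricts the information available from noisy experiments.

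High order tuners \cite{Morse,Gaudio} pass an update law through additional dynamics. Mirtaba and Cohen \cite{Source} brought them to adaptive safety, for matched uncertainty and for robots, so that a large gain could be offset by a slow filter. Their certificate still needs a large gain near the boundary, and the filter is paid for by a permanent tightening of the constraint. Their work raises a basic question: how much conservatism does a given gain and filter force on \emph{any} safe controller?

In this paper, we answer that question by defining gain as an input-output property, so that it applies to every architecture. At each gain there is a least conservative tuner that respects the barrier inequality. It takes the worst case over models after penalizing each by its filtered prediction error. The formula is McShane's Lipschitz extension \cite{McShane}. Penalizing or discarding models by their residuals also appears in minimax adaptive control \cite{Rantzer} and in safety filters with model banks \cite{AlSunni}. Our main step is a sharp bound on the conservatism of this tuner. It plays the role of the elliptical potential and $\ell_1$ eluder lemmas of online learning \cite{Carpentier,Liu}, but it has no dependence on the horizon and no logarithm. It comes from a conservation law for an estimator with a gyroscopic term.

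Under the assumptions listed in the abstract, our contributions are as follows: \textbf{1)} for matched uncertainty, we obtain safety from every safe state, finite-time recovery, and bounded total conservatism at every gain, without excitation (Theorem~\ref{thm:main}); \textbf{2)} on a test plant, we prove a converse for all controllers, which at the nominal parameter is exact for first order gains and tight within $25/16$ for high order gains (Theorem~\ref{thm:price}); \textbf{3)} we extend safety and recovery to fully actuated robots with unknown inertia and no acceleration measurements (Theorem~\ref{thm:robot}).

\section{Preliminaries and Problem Formulation}

\noindent\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $[z]_+=\max\{z,0\}$, and $(a*b)(t)=\int_0^ta(t-s)b(s)\,ds$. A symmetric positive definite $D\in\R^{p\times p}$ defines the ellipsoid $\cE(D)=\{Dc:|c|\le1\}$, whose semi-axes sum to $\tr D$. For $\omega>0$, $F_\omega$ is the low-pass filter $F_\omega z=(\omega e^{-\omega t})*z$.

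\smallskip
\noindent\textbf{Safety Filters.}
Consider a system with matched uncertainty:
\begin{equation}\label{eq:plant}
\dot x=f(x)+G(x)[u+\Phi(x)\theta],\quad\theta\in\Theta=\cE(D),
\end{equation}
where $x\in\R^n$, $u\in\R^m$, and $\theta$ is constant. The nominal parameter has been absorbed into $f$, so it equals zero. Let $\cC=\{x:h(x)\ge0\}$ be compact and let $\kd(x)$ be a desired controller. We take $f,G,\Phi,\kd,\nabla h$ to be locally Lipschitz. With $\psi=(L_Gh\,\Phi)\T$:
\[
\dot h=L_fh+L_Gh\,u+\psi\T\theta .
\]
We assume that $h$ is a CBF with slope $\alpha>0$: at each $x\in\cC$ with $L_Gh=0$, we have $L_fh+\alpha h>0$. By compactness this also holds near $\cC$. Fix $\bar\psi>0$ with $|\psi|\le\bar\psi$ on $\cC$.

An adaptive filter replaces the unknown $\psi\T\theta$ by a scalar $\sigma$. It returns the input closest to $\kd$ that satisfies $L_fh+L_Gh\,u+\sigma\ge-\alpha h$:
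\begin{equation}\label{eq:filter}
u=\kd+\frac{[-a(x)-\sigma]_+}{|L_Gh|^2}L_Gh\T,
\end{equation}
where $a=L_fh+L_Gh\,\kd+\alpha h$, and $u=\kd$ when the numerator vanishes. Taking $\sigma=\psi\T\theta$ gives the \emph{known-parameter filter} $u^\star$, which we always evaluate at the current state. The \emph{conservatism} of the adaptive filter is:
\[
\delta(t)\coloneqq\psi(x(t))\T\theta-\sigma(t).
\]
The closed loop satisfies $\dot h\ge-\alpha h+\delta$. Thus $\delta\ge0$ gives safety, and $\delta=0$ gives $u=u^\star$.

\smallskip
\noindent\textbf{High Order Tuners.}
For scalar gains $\Gamma,\beta>0$, the design of \cite{Source} is:
\begin{equation}\label{eq:source}
\begin{gathered}
\dot\nu=-\Gamma\psi,\qquad\dot{\hat\theta}=\beta\Gamma(\nu-\hat\theta),\\
\sigma=\psi\T\hat\theta-\tfrac{\alpha\bar\vt^2}{2\Gamma}-\tfrac2\beta|\psi|^2,
\end{gathered}
\end{equation}
where $\bar\vt$ bounds $|\theta-\nu|$. It is safe if $\beta\Gamma\ge\alpha$, $\hat\theta(0)=\nu(0)$, and $h(x_0)\ge|\theta-\nu(0)|^2/(2\Gamma)$ \cite[Thm.~4]{Source}.

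\smallskip
\noindent\textbf{Gain Profiles.}
The barrier reveals the parameters through the residual $y=\dot h-L_fh-L_Gh\,u$, which equals $\psi\T\theta$. We assume that $y$ is measured until Remark~\ref{rem:filtered}. A \emph{tuner} is a causal map from the signals $(\psi,y)$ to $\sigma$.

\begin{definition}\label{def:gain}
A \emph{gain profile} is a bounded nondecreasing function $\kappa:[0,\infty)\to[0,\infty)$ that is not identically zero. A tuner has \emph{gain $\kappa$} if, for each fixed signal $\psi$ and all continuous $y,y'$:
\begin{equation}\label{eq:gain}
|\sigma_y(t)-\sigma_{y'}(t)|\le(\kappa*|y-y'|)(t).
\end{equation}
With $K(t)=\int_0^t\kappa$, the \emph{reaction time} of $\kappa$ is:
\[
\tau_\kappa\coloneqq\int_0^\infty[1-K(t)]_+\,dt .
\]
We set $c_\kappa=1$ if $\kappa$ is constant and $c_\kappa=25/16$ otherwise.
\end{definition}

Thus $\kappa(t)$ bounds the response, $t$ seconds later, to a unit impulse in the data. For example, let $|\psi|\le1$. The law $\dot\nu=\Gamma\psi(y-\psi\T\nu)$, $\sigma=\psi\T\nu$ has constant gain $\Gamma$, since its transition matrix is a contraction. We therefore call constant profiles \emph{first order}. The profile $\kappa\equiv\gamma$ has $\tau_\kappa=1/(2\gamma)$. Adding the low-pass stage of \eqref{eq:source} gives:
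\begin{equation}\label{eq:hot}
\kappa(t)=\Gamma(1-e^{-\beta\Gamma t}),
\end{equation}
and each further stage $F_\omega$ again gives a profile. Note that \eqref{eq:hot} is also the impulse response of the update law in \eqref{eq:source}, which is driven by $-\psi$ rather than by a prediction error. Since $K$ is convex, $K(jt)\ge jK(t)$ for real $j\ge1$, and so:
\begin{equation}\label{eq:scale}
\tau_{\kappa/j}\le j\,\tau_\kappa .
\end{equation}

Our problem is to find the least total conservatism $\int_0^\infty|\delta|\,dt$ that is compatible with safety and gain $\kappa$.

\section{Least Conservative High Order Tuners}

We apply the tuner dynamics to the prediction error of each candidate parameter $\vt$, instead of to one estimate.

\begin{definition}
The \emph{envelope tuner} with profile $\kappa$ is:
\begin{equation}\label{eq:envelope}
\begin{aligned}
\ell(t,\vt)&=(\kappa*|y-\psi\T\vt|)(t),\\
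\sigma(t)&=\min_{\vt\in\Theta}\{\psi(t)\T\vt+\ell(t,\vt)\}.
\end{aligned}
\end{equation}
\end{definition}

By the triangle inequality, this tuner has gain $\kappa$. It solves a convex program in $p$ variables whose cost depends on the recorded data. Its conservatism is governed by the following quantity, defined for continuous matrix signals $Y,\Omega$ with $p$ columns:
\[
\gap_{\kappa,D}[Y,\Omega](t)\coloneqq\max_{v\in\cE(D)}\{|Y(t)v|-(\kappa*|\Omega v|)(t)\}.
\]
The gap is nonnegative, since $v=0$ is allowed. It measures how far the present effect of a parameter error can exceed the past evidence against it. We bound it through a conservation law.

\begin{lemma}\label{lem:lossless}
Let $\gamma>0$, and let $\psi,c:[0,T]\to\R^p$ be measurable with $|\psi|,|c|\le1$. Let $E(0)=I$ and:
\begin{equation}\label{eq:E}
\dot E=-\gamma\,[c\,\psi\T E+\psi\,c\T(I-E)].
\end{equation}
Then, with $v=Dc$:
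\begin{equation}\label{eq:conserve}
2\gamma\int_0^T\psi\T Ev\,dt+\tr\big(E(T)DE(T)\T\big)=\tr D,
\end{equation}
and consequently:
\begin{equation}\label{eq:key}
\int_0^T\!\Big[\psi(t)\T v(t)-\gamma\!\int_0^t\!|\psi(s)\T v(t)|\,ds\Big]dt\le\frac{\tr D}{2\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
The matrix $Q=EDE\T$ is symmetric, so:
\begin{align*}
\tfrac12\tfrac{d}{dt}\tr Q&=\tr(\dot EDE\T)\\
&=-\gamma[\psi\T Qc+c\T DE\T\psi-c\T Q\psi]\\
&=-\gamma\,\psi\T Ev .
\end{align*}
Integration gives \eqref{eq:conserve}. Next, $B=I-E$ satisfies:
\[
\dot B=\gamma(\psi c\T-c\psi\T)B+\gamma c\psi\T,\quad B(0)=0 .
\]
The coefficient of $B$ is skew-symmetric, so its transition matrix is orthogonal. By variation of constants, $|B(t)z|\le\gamma\int_0^t|\psi(s)\T z|\,ds$ for every $z\in\R^p$. Taking $z=v(t)$ and using $|\psi(t)|\le1$, the integrand of \eqref{eq:key} is at most $\psi\T v-\psi\T Bv=\psi\T Ev$. Now apply \eqref{eq:conserve}.
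\end{proof}

For $D=I$ and unit vectors $v=\psi$, inequality \eqref{eq:key} follows from the Welch bound \cite{Welch}. Here $v$ and $\psi$ are unrelated and only pairs with $s<t$ are counted. The skew-symmetric term is what handles this. We reach high order profiles by sampling \eqref{eq:key} at random times.

\begin{lemma}\label{lem:total}
If $Y$ is continuous and $\|Y\|\le\bar Y$, then for every profile $\kappa$:
\[
\int_0^\infty\gap_{\kappa,D}[Y,Y]\,dt\le c_\kappa\bar Y\tau_\kappa\tr D .
\]
\end{lemma}

\begin{proof}
By homogeneity take $\bar Y=1$, and fix $T>0$. Choose a Borel measurable maximizer $v(t)$ and a Borel unit vector $e(t)$ with $e\T Yv=|Yv|$. Put $\psi=Y\T e$ and $X(t,s)=|\psi(s)\T v(t)|$. Then $|\psi|\le1$, $X(t,t)=\psi(t)\T v(t)=|Y(t)v(t)|$, and $X(t,s)\le|Y(s)v(t)|$. The integral of the gap over $[0,T]$ is therefore at most:
\[
\mathcal I=\int_0^T\Big[X(t,t)-\int_0^t\kappa(t-s)X(t,s)\,ds\Big]dt .
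\]
For constant $\kappa$, the claim is \eqref{eq:key}.

For general $\kappa$, take any $t_1<\dots<t_N$ in $[0,T]$. Apply \eqref{eq:key} with $\gamma=2/5$ to the step functions equal to $\psi(t_i)$ and $v(t_i)$ on $[i-1,i)$. Each $X(t_i,t_i)$ receives the weight $1-\gamma/2=4/5$. Dividing by this weight gives:
\begin{equation}\label{eq:discrete}
\sum_iX(t_i,t_i)-\frac12\sum_{j<i}X(t_i,t_j)\le\frac{25}{16}\tr D .
\end{equation}
Let the $t_i$ be the points in $[0,T]$ of a stationary renewal process whose spacings have survival function $S=e^{-2K}$. The spacings have density $2\kappa S$ and finite mean $\bar\tau=\int_0^\infty S$. Let $\varrho$ be the renewal density. We use the following standard facts \cite[Ch.~4]{Daley}. Points have intensity $1/\bar\tau$, pairs $s<t$ have intensity $\varrho(t-s)/\bar\tau$, and:
\[
\varrho=2\kappa S+(2\kappa S)*\varrho,\qquad S+S*\varrho=1 .
\]
Since $\kappa$ is nondecreasing, these identities give $\varrho\le2\kappa$. Taking expectations in \eqref{eq:discrete} yields $\mathcal I\le\frac{25}{16}\bar\tau\tr D$.

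It remains to show that $\bar\tau\le\tau_\kappa$. The function $\zeta(k)=[1-k]_+-e^{-2k}$ has zero integral over $[0,\infty)$. It changes sign once, from positive to negative, at some $k_0\in(0,1)$. Let $K(t_0)=k_0$, so that $\kappa(t_0)>0$. Monotonicity gives $\zeta(K(t))[\kappa(t_0)-\kappa(t)]\ge0$ for all $t$. Hence:
\[
\kappa(t_0)(\tau_\kappa-\bar\tau)\ge\int_0^\infty\zeta(K(t))\kappa(t)\,dt=0 .\qedhere
\]
\end{proof}

Along any one Lipschitz signal, the gap eventually vanishes.

\begin{lemma}\label{lem:finite}
Let $Y$ be bounded and Lipschitz on $[0,\infty)$, and let $\Omega=Y$ or $\Omega=F_\omega Y$. Then $\gap_{\kappa,D}[Y,\Omega](t)=0$ for all sufficiently large $t$.
\end{lemma}

\begin{proof}
Let $\mathcal N=\{v:\Omega v\equiv0\}$. Then $Yv\equiv0$ for $v\in\mathcal N$, because $Y=\Omega+\dot\Omega/\omega$ in the filtered case. Fix $t_0$ with $\kappa(t_0)>0$, and suppose that the gap is positive at times $t_k\to\infty$. Projecting the maximizers onto $\mathcal N^\perp$ and rescaling gives unit vectors $v_k\in\mathcal N^\perp$ with:
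\[
\kappa(t_0)\int_0^{t_k-t_0}|\Omega v_k|\,ds<|Y(t_k)v_k| .
\]
Pass to a subsequence with $v_k\to v$. For each fixed $t$:
\begin{equation}\label{eq:liminf}
\kappa(t_0)\int_0^t|\Omega v|\,ds\le\liminf_{k}|Y(t_k)v| .
\end{equation}
Thus $\Omega v$ is integrable. It is Lipschitz, so it tends to zero by Barbalat's lemma. In the filtered case $\dot\Omega v=\omega(Y-\Omega)v$ is also Lipschitz, and it tends to zero by the same lemma. In both cases $Yv\to0$. Now \eqref{eq:liminf} gives $v\in\mathcal N$, which is impossible for a unit vector in $\mathcal N^\perp$.
\end{proof}

We can now state the main result on the envelope tuner. For $\theta\in\Theta$, define:
\[
\rho(\theta)\coloneqq\min\big\{2\tr D,\ \big((\tr D)^{2/3}+|\theta|^{2/3}\big)^{3/2}\big\}.
\]

\begin{theorem}\label{thm:main}
Under the assumptions of Sec.~II, let $\kappa$ be any gain profile, $\theta\in\Theta$, and $x_0\in\cC$. The closed loop \eqref{eq:plant}, \eqref{eq:filter}, \eqref{eq:envelope} has a unique solution on $[0,\infty)$, and:
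\begin{enumerate}
\item[(a)] $\delta(t)\ge0$ and $x(t)\in\cC$ for all $t\ge0$;
\item[(b)] $\int_0^\infty\delta\,dt\le c_\kappa\bar\psi\,\tau_\kappa\,\rho(\theta)$;
\item[(c)] $|u-u^\star|\le\delta/g_0$, where $g_0>0$ does not depend on $\kappa$, $\theta$, or $x_0$;
\item[(d)] $\delta(t)=0$ and $u(t)=u^\star(t)$ for all sufficiently large $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\ell\ge0$, both $\sigma$ and $\psi\T\theta$ are at least $-|D\psi|$. Hence $u=u^\star=\kd$ wherever $a>|D\psi|$. This open set contains the points near $\cC$ with $L_Gh=0$, because there $\psi=0$ and $a>0$. It follows that $u$ is locally Lipschitz in $x$ and $\ell(t,\cdot)$, with the supremum norm on the latter. These two variables satisfy a Volterra equation with bounded kernels. The contraction principle gives a unique solution, which continues while $x$ stays in $\cC$.

Since $\ell(t,\theta)=0$, we have $\sigma\le\psi\T\theta$ and $\dot h\ge-\alpha h$. This proves (a) and global existence. On the compact set $\{x\in\cC:a\le|D\psi|\}$, $|L_Gh|$ has a positive lower bound $g_0$, and (c) follows from \eqref{eq:filter}.

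Substituting $v=\theta-\vt$ in \eqref{eq:envelope} shows that:
\[
\delta\le\gap_{\kappa,D'}[\psi\T,\psi\T]\quad\text{if }\theta-\Theta\subset\cE(D').
\]
One may take $D'=2D$, or $D'=D$ if $\theta=0$. For $\xi\in(0,1)$, one may also take:
\[
D'=\big(D^2/\xi+\theta\theta\T/(1-\xi)\big)^{1/2}.
\]
Indeed, the support functions satisfy $|Dz|+\theta\T z\le|D'z|$ by the Cauchy-Schwarz inequality. Here $\tr D'$ is the nuclear norm of the block matrix $[D/\sqrt\xi,\ \theta/\sqrt{1-\xi}]$, so it is at most $\tr D/\sqrt\xi+|\theta|/\sqrt{1-\xi}$. The infimum over $\xi$ is the second term in $\rho(\theta)$. Lemma~\ref{lem:total} gives (b).

Finally, $u$ is bounded, so $\psi(x(t))$ is bounded and Lipschitz in $t$. Lemma~\ref{lem:finite} gives (d).
\end{proof}

Theorem~\ref{thm:main} imposes no relation between the gain, the filter, the slope $\alpha$, and the initial state. The time in (d) depends on the trajectory, since a new regressor direction may appear arbitrarily late. The bound in (b) does not depend on the trajectory.

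\smallskip
\noindent\textbf{A Converse for All Controllers.}
Consider the test plant:
\begin{equation}\label{eq:test}
\dot h=u+y,\qquad y=\psi(t)\T\theta,
\end{equation}
with a fixed $h(0)\ge0$ and a Lipschitz regressor satisfying $|\psi|\le\bar\psi$. It has the form \eqref{eq:plant} once a clock state is added. Let the desired input push into the boundary hard enough that $u^\star=-\alpha h-\psi\T\theta$.

A \emph{controller} for \eqref{eq:test} is any map from continuous signals $y$ to locally integrable inputs $u_y$. It may depend on $h(0)$ and on the entire future of $\psi$. Every well-posed deterministic feedback, of any order, defines such a map. Let $h_y$ be the resulting state and put $\sigma_y=-u_y-\alpha h_y$, so that $u-u^\star=\delta$. The controller has gain $\kappa$ if \eqref{eq:gain} holds, which is now a property of the closed loop. It is \emph{safe} if $h_y\ge0$ whenever $y=\psi\T\theta$ with $\theta\in\Theta$. With $J(\theta)=\int_0^\infty|u-u^\star|\,dt$, define:
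\[
P_0=\sup_\psi\,\inf J(0),\qquad P=\sup_\psi\,\inf\,\sup_{\theta\in\Theta}J(\theta),
\]
where the infima are over safe controllers of gain $\kappa$.

\begin{theorem}\label{thm:price}
Consider \eqref{eq:test} and any gain profile $\kappa$.
\begin{enumerate}
\item[(a)] If a controller of gain $\kappa$ enforces $\dot h\ge-\alpha h$ for every $\theta\in\Theta$, then for every $\theta\in\Theta$ its conservatism is almost everywhere at least that of the envelope tuner.
\item[(b)] For every $\alpha>0$ and $h(0)\ge0$:
\begin{gather}
\bar\psi\,\tau_\kappa\tr D\le P_0\le c_\kappa\bar\psi\,\tau_\kappa\tr D,\label{eq:price}\\
P_0\le P\le c_\kappa\bar\psi\,\tau_\kappa\max_\Theta\rho .\nonumber
\end{gather}
In particular, $P_0=\bar\psi\tr D/(2\gamma)$ when $\kappa\equiv\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
The plant obeys $\dot h_y+\alpha h_y=y-\sigma_y$. The hypothesis in (a) therefore says that $\sigma_{\psi\T\vt}\le\psi\T\vt$ almost everywhere for each $\vt\in\Theta$. By \eqref{eq:gain}, $\sigma_y\le\psi\T\vt+\ell(\cdot,\vt)$. Taking the infimum over a countable dense set of $\vt$ proves (a).

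For the upper bounds in (b), use $u=-\alpha h-\sigma$ with $\sigma$ from \eqref{eq:envelope}. It is safe because $\delta\ge0$. The proof of Theorem~\ref{thm:main}(b) uses only continuity of $\psi$ and $|\psi|\le\bar\psi$, so it applies.

For the lower bound, let $K(T_*)=1$ and fix $\epsilon,W>0$. Choose a Lipschitz $\phi:\R\to[0,1]$, supported in $[0,T_*]$, with $\int\phi\ge T_*-\epsilon$. Since $\kappa*\phi\le K$:
\begin{equation}\label{eq:pulse}
\int_0^{T_*}(\phi-\kappa*\phi)\,dt\ge\tau_\kappa-\epsilon .
\end{equation}
Let $e_1,\dots,e_p$ be orthonormal eigenvectors of $D$, with eigenvalues $d_i$. Set $t_i=i(W+T_*)$, $s_i=t_{i-1}+W$, and:
\[
\psi(t)=\bar\psi\sum_{i=1}^p\phi(t-s_i)e_i .
\]
Take a safe controller of gain $\kappa$ with $J=J(0)=\int|\sigma_0|<\infty$. Let $h_0(\cdot)$ be its state for $y=0$. Let $\dot z+\alpha z=|\sigma_0|$ with $z(0)=h(0)$. Then $0\le h_0\le z\le h(0)+J$.

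Now take $\theta=-d_ie_i$, so that $y=-d_i\bar\psi\,\phi(\cdot-s_i)$, and put $\Delta=h_0-h_y$. Safety gives $\Delta\le z$. By \eqref{eq:gain}, $\Delta=0$ up to time $s_i$, and on $[s_i,t_i]$:
\[
\dot\Delta+\alpha\Delta=-y+\sigma_y-\sigma_0\ge d_i\bar\psi\,(\phi-\kappa*\phi)(t-s_i).
\]
Integrating and using \eqref{eq:pulse} gives:
\begin{align*}
d_i\bar\psi(\tau_\kappa-\epsilon)&\le z(t_i)+\alpha\int_{s_i}^{t_i}z
=z(s_i)+\int_{s_i}^{t_i}|\sigma_0|\\
&\le e^{-\alpha W}(h(0)+J)+\int_{t_{i-1}}^{t_i}|\sigma_0| .
\end{align*}
Summing over $i$ yields:
\[
J\ge\frac{\bar\psi(\tau_\kappa-\epsilon)\tr D-pe^{-\alpha W}h(0)}{1+pe^{-\alpha W}} .
\]
The regressor does not depend on the controller. Letting $W\to\infty$ and $\epsilon\to0$ completes the proof.
\end{proof}

The lower bound requires only $h\ge0$, so abandoning the barrier inequality does not evade it. Neither does a large initial margin or a preview of the regressor. For a ball of radius $R$ and $\kappa\equiv\gamma$, Theorem~\ref{thm:price} reads:
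\[
P_0=\frac{pR\bar\psi}{2\gamma},\qquad P_0\le P\le(1+p^{-2/3})^{3/2}P_0 .
\]
Hence the same constant is asymptotically exact for the worst parameter as $p\to\infty$.

The envelope tuner stores its data. For first order gains, Lemma~\ref{lem:lossless} also supplies a finite-dimensional tuner whose cost at $\theta=0$ is arbitrarily close to $P_0$ in the worst case. As in \cite{CohenUQ}, it carries the prior set through a linear estimator.

\begin{corollary}\label{cor:ode}
Let $\gamma>0$, and let $\eta(t)>0$ be continuous and integrable. With $\hat\theta(0)=0$ and $E(0)=I$, define:
\begin{align*}
\dot{\hat\theta}&=(\gamma/\bar\psi)\,[c\,(y-\psi\T\hat\theta)+\psi\,c\T\hat\theta],\\
\dot E&=-(\gamma/\bar\psi)\,[c\,\psi\T E+\psi\,c\T(I-E)],\\
c&=DE\T\psi/\max\{|DE\T\psi|,\eta\},\\
\sigma&=\psi\T\hat\theta-|DE\T\psi| .
\end{align*}
For $|\psi|\le\bar\psi$, this tuner has constant gain $\gamma$. In closed loop with \eqref{eq:plant} and \eqref{eq:filter}, it keeps $\cC$ invariant, satisfies $0\le\delta\le2|DE\T\psi|$ with $\delta=|DE\T\psi|$ if $\theta=0$, and:
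\[
\int_0^\infty|DE\T\psi|\,dt\le\frac{\bar\psi\tr D}{2\gamma}+\int_0^\infty\eta\,dt .
\]
\end{corollary}

\begin{proof}
For fixed $\psi$, neither $E$ nor $c$ depends on $y$. The equation for $\hat\theta$ is linear with a skew-symmetric coefficient, and $|c|\le1$. This gives \eqref{eq:gain}. If $y=\psi\T\theta$, uniqueness gives $\hat\theta=(I-E)\theta$. Hence $\delta=\psi\T E\theta+|DE\T\psi|$, and the claims on $\delta$ and invariance follow from $\theta\in\cE(D)$. The closed loop is locally Lipschitz, since $\sigma=0$ and $a>0$ where $L_Gh=0$.

Apply \eqref{eq:conserve} to $\psi/\bar\psi$. Its integrand is nonnegative, so $E$ and $\hat\theta$ are bounded and the solution is global. The integral bound follows from $\psi\T EDc\ge|DE\T\psi|-\eta$.
\end{proof}

\section{Low Gain Safety for Robotic Systems}

We turn to fully actuated robots:
\begin{equation}\label{eq:robot}
M_\theta(q)\ddot q+C_\theta(q,\dot q)\dot q+g_\theta(q)=Y(q,\dot q,\ddot q)\theta=u,
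\end{equation}
where $M_\theta,C_\theta,g_\theta$ are smooth in the state and linear in $\theta$. Here the control directions are unknown, and the regressor contains the acceleration.

\begin{assumption}\label{as:robot}
\emph{(i)} The parameter $\theta$ lies in a known compact set $\Theta$ contained in a translate of $\cE(D)$.
\emph{(ii)} There are $\underline M,\overline M>0$ with $\underline MI\preceq M_\vt(q)\preceq\overline MI$ for all $q$ and all $\vt\in\Theta$.
\emph{(iii)} The set $\cC=\{q:h(q)\ge0\}$ is compact, $h$ is smooth, and a smooth reference velocity $r(q)$ satisfies $\frac{\partial h}{\partial q}r>-\alpha h$ on $\cC$.
\emph{(iv)} The desired torque $\kd(q,\dot q,t)$ is bounded and Lipschitz on $\mathcal K\times[0,\infty)$ for every compact $\mathcal K$.
\end{assumption}

Put $\chi=(\overline M/\underline M)^{1/2}$ and $\mathbf s=\dot q-r(q)$. For any $\mu>0$, we use the backstepping barrier of \cite{Backstepping}:
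\[
H=h(q)-\tfrac1{2\mu}|\mathbf s|^2,\qquad\cS=\{(q,\dot q):H\ge0\}.
\]
The set $\cS$ is compact, it projects onto $\cC$, and it involves neither the parameters nor the gain. We have:
\[
\mu(\dot H+\alpha H)=b-\mathbf s\T\ddot q,\quad
b=\mu\big(\tfrac{\partial h}{\partial q}\dot q+\alpha H\big)+\mathbf s\T\tfrac{\partial r}{\partial q}\dot q,
\]
and $b>0$ at the points of $\cS$ where $\mathbf s=0$. For $\mathbf s\ne0$, let $e=\mathbf s/|\mathbf s|$ and define:
\begin{gather*}
a_\vt=M_\vt^{-1}(\kd-C_\vt\dot q-g_\vt),\qquad w_\vt=e\T M_\vt^{-1}e,\\
\Lambda_\vt=(e\T a_\vt-b/|\mathbf s|)/w_\vt .
\end{gather*}
The torque $u=\kd-\lambda e$ gives $\dot H\ge-\alpha H$ exactly when $\lambda\ge\Lambda_\theta$. Our known-parameter filter is $u^\star=\kd-[\Lambda_\theta]_+e$. It minimizes $(u-\kd)\T M_\theta^{-1}(u-\kd)$ subject to the barrier inequality, as in Gauss's principle of least constraint. This metric makes the direction of the correction independent of $\theta$, so only a scalar has to be learned. The adaptive filter is:
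\begin{equation}\label{eq:robotfilter}
\begin{gathered}
u=\kd-\lambda e,\qquad\lambda=\big[\max_{\vt\in\Theta}\{\Lambda_\vt-\ell(t,\vt)\}\big]_+,\\
\ell(t,\vt)=(\kappa*|F_\omega u-\Omega\vt|)(t),\qquad\Omega=F_\omega Y .
\end{gathered}
\end{equation}
Both filters return $\kd$ when $\mathbf s=0$. No acceleration is needed to compute $\Omega$, by integration by parts in the identity $Y\vt=\frac d{dt}(M_\vt\dot q)+(C_\vt-\dot M_\vt)\dot q+g_\vt$ \cite{Middleton}.

For any signal $z$, the function $\kappa*|z|$ is nondecreasing. Hence, if $\mathcal F$ is convolution with a measure on $[0,\infty)$ of total variation $V$:
\begin{equation}\label{eq:tv}
\kappa*|\mathcal Fz|\le V\,\kappa*|z| .
\end{equation}
In particular, an error $z$ in the recorded torque changes $\lambda$ by at most $\kappa*|z|$, so \eqref{eq:robotfilter} has gain $\kappa$ in the sense of \eqref{eq:gain}. The next lemma bounds the cost of filtering the data.

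\begin{lemma}\label{lem:log}
Let $Y$ be $L$-Lipschitz with $\|Y\|\le\bar Y$, and put $A=\bar Y+L/\omega$. For $T\ge1/\omega$:
\begin{multline*}
\int_0^T\gap_{\kappa,D}[Y,F_\omega Y]\,dt\\
\le A\big[15\,\tau_\kappa\tr D\,(2+\log_2\omega T)^2+2\|D\|/\omega\big].
\end{multline*}
\end{lemma}

\begin{proof}
We split $Y$ into frequency bands. Let $\omega_j=2^j\omega$, $Z_j=F_{\omega_j}Y$, and $\Omega=Z_0$. Put $Y_0=Z_0$ and $Y_j=Z_j-Z_{j-1}$ for $j\ge1$. We have:
\[
Y-Z_j=e^{-\omega_jt}Y(0)+e^{-\omega_jt}*\dot Y .
\]
For $t\ge1/\omega$, it follows that $\|Y-Z_j\|\le2^{-j}A$ and $\|Y_j\|\le3\cdot2^{-j}A$. Comparing transfer functions gives:
\[
Z_j=2^j\Omega-(2^j-1)F_{\omega_j}\Omega .
\]
Thus \eqref{eq:tv} yields $\kappa*|Y_jv|\le3\cdot2^j\,\kappa*|\Omega v|$ for all $v$.

Let $N=\lceil\log_2\omega T\rceil$ and $\kappa_j=\kappa/(3\cdot2^j(N+1))$. Then $\sum_{j=0}^N\kappa_j*|Y_jv|\le\kappa*|\Omega v|$. For $t\ge1/\omega$, the triangle inequality gives:
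\[
\gap_{\kappa,D}[Y,\Omega]\le2^{-N}A\|D\|+\sum_{j=0}^N\gap_{\kappa_j,D}[Y_j,Y_j].
\]
Discarding the data before time $1/\omega$ can only increase a gap. We may therefore apply Lemma~\ref{lem:total} from that time on. By \eqref{eq:scale}, each term of the sum has integral at most:
\[
\tfrac{25}{16}\cdot9\,(N+1)A\,\tau_\kappa\tr D\le15(N+1)A\,\tau_\kappa\tr D .
\]
The term $2^{-N}A\|D\|$ contributes at most $A\|D\|/\omega$, and so does the interval $[0,1/\omega]$. Finally, $N+1\le2+\log_2\omega T$.
\end{proof}

\begin{theorem}\label{thm:robot}
Let Assumption~\ref{as:robot} hold. There are constants $\bar Y,L_0$ such that the following holds for every profile $\kappa$, every $\omega>0$, every $\theta\in\Theta$, and every initial state in $\cS$. The closed loop \eqref{eq:robot}, \eqref{eq:robotfilter} has a unique solution on $[0,\infty)$, and:
\begin{enumerate}
\item[(a)] the state remains in $\cS$, so $q(t)\in\cC$, and the torque is bounded independently of $\kappa$ and $\omega$;
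\item[(b)] $u(t)=u^\star(t)$ for all sufficiently large $t$;
\item[(c)] with $A=\bar Y+L_0(1+\sup\kappa)/\omega$, for all $T\ge1/\omega$:
\begin{multline*}
\int_0^T|u-u^\star|\,dt\le4\chi^3A\|D\|/\omega\\
+30\chi^4A\,\tau_\kappa\tr D\,(2+\log_2\omega T)^2 .
\end{multline*}
\end{enumerate}
If $\ddot q$ is measured and $F_\omega$ is replaced by the identity, then (a) and (b) still hold, and:
\begin{equation}\label{eq:accel}
\int_0^\infty|u-u^\star|\,dt\le2c_\kappa\chi^4\,\bar Y\tau_\kappa\tr D .
\end{equation}
\end{theorem}

\begin{proof}
Near $\cS\cap\{\mathbf s=0\}$, $b$ has a positive lower bound and $a_\vt$ is bounded. Hence all $\Lambda_\vt$ are negative when $\mathbf s\ne0$ is small, and $u=u^\star=\kd$ there. It follows that $u$ is bounded and Lipschitz in $(q,\dot q,t,\ell)$ for states near $\cS$ and $\ell\ge0$. The same holds for $\ddot q$ and $Y$, with constants independent of $\kappa$, $\omega$, and $\theta$. Local existence and uniqueness follow as in Theorem~\ref{thm:main}.

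By \eqref{eq:robot}, $\ell(\cdot,\vt)=\kappa*|\Omega(\vt-\theta)|$. Thus $\ell(t,\theta)=0$ and $\lambda\ge[\Lambda_\theta]_+$. This gives $\dot H\ge-\alpha H$, global existence, and (a). Let $\bar Y$ bound $\|Y\|$, and hence $\|\Omega\|$. Since $\kappa$ is nondecreasing, $\ell$ is Lipschitz in $t$ with constant $2\bar Y\|D\|\sup\kappa$. Therefore $Y$ is Lipschitz along the solution, with a constant of the form $L_0(1+\sup\kappa)$.

We now compare the two filters. If $\lambda=0$, they agree. Otherwise let $\vt$ attain the maximum in \eqref{eq:robotfilter}, and put $v=\vt-\theta\in\cE(2D)$. Since $Y\vt=u+Yv$, the actual acceleration has two expressions:
\[
\ddot q=a_\theta-\lambda M_\theta^{-1}e=a_\vt-\lambda M_\vt^{-1}e+M_\vt^{-1}Yv .
\]
Evaluating $b/|\mathbf s|-e\T\ddot q$ with each of them gives:
\[
w_\theta(\lambda-\Lambda_\theta)=w_\vt(\lambda-\Lambda_\vt)-e\T M_\vt^{-1}Yv .
\]
Here $\lambda-\Lambda_\vt=-\ell(t,\vt)$. Both $w_\theta$ and $w_\vt$ lie in $[1/\overline M,1/\underline M]$, and $|M_\vt^{-1}e|^2\le w_\vt/\underline M\le\chi^2w_\vt^2$. Therefore:
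\[
0\le\lambda-\Lambda_\theta\le\chi^2\big(\chi|Yv|-\ell(t,\vt)\big).
\]
Since $|u-u^\star|=\lambda-[\Lambda_\theta]_+$, at all times:
\[
|u-u^\star|\le2\chi^3\gap_{\kappa/\chi,D}[Y,\Omega].
\]
Lemma~\ref{lem:finite} gives (b). Lemma~\ref{lem:log} and \eqref{eq:scale} give (c). The whole argument also applies with $\Omega=Y$, in which case Lemma~\ref{lem:total} and \eqref{eq:scale} give \eqref{eq:accel}.
\end{proof}

The set $\cS$ is the one certified by the known-parameter filter, so a small gain costs no safe states. Compared with the robot controller of \cite{Source}, however, \eqref{eq:robotfilter} asks more of the designer. Every model in $\Theta$ must have positive definite inertia, and the maximization over $\Theta$ is in general nonconvex. We do not claim that the powers of $\chi$ or of the logarithm are sharp.

\begin{remark}\label{rem:filtered}
The same filtering removes the measurement of $\dot h$ from Theorem~\ref{thm:main}. Use $\ell=\kappa*|F_\omega y-(F_\omega\psi)\T\vt|$ in \eqref{eq:envelope}. The gain is still $\kappa$ by \eqref{eq:tv}, and $\delta\le2\gap_{\kappa,D}[\psi\T,F_\omega\psi\T]$. Parts (a), (c), and (d) keep their proofs, and Lemma~\ref{lem:log} replaces (b) by a bound of order $\log^2T$.
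\end{remark}

\section{Worked Examples}

\noindent\textbf{Trading $\Gamma$ Against $\beta$.}
For the profile \eqref{eq:hot}, put $\xi=\beta\Gamma t$, so that $\beta K=\xi-1+e^{-\xi}$. Differentiation in $\xi$ shows that $\frac12(1-e^{-\xi})^2\le\beta K\le\min\{\xi,\xi^2/2\}$. Hence $\xi$ lies between the maximum and the sum of $\beta K$ and $\sqrt{2\beta K}$. Using $\tau_\kappa=\int_0^1K^{-1}(k)\,dk$, we obtain:
\begin{equation}\label{eq:trade}
\max\Big\{\frac1{2\Gamma},\frac{2\sqrt2}{3\Gamma\sqrt\beta}\Big\}\le\tau_\kappa\le\frac1{2\Gamma}+\frac{2\sqrt2}{3\Gamma\sqrt\beta}.
\end{equation}
Together with \eqref{eq:price}, this quantifies the exchange suggested in \cite{Source}. For $\beta\le1$, the minimax conservatism is of order $\bar\psi\tr D/\sqrt{\beta\Gamma^2}$. A larger $\Gamma$ can thus be offset by a smaller $\beta$ at bounded cost exactly when $\beta\Gamma^2$ stays bounded away from zero.

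\smallskip
\noindent\textbf{Double Integrator.}
The first example of \cite{Source} has $\dot x_1=x_2$, $\dot x_2=u+\theta\T x$, and $h=1-x_1^2-(x_2+0.1x_1)^2/50$, with $\alpha=2.5$ and $\theta=(10,10)$. Where $L_Gh=0$, we have $L_fh+\alpha h=2.5-2.3x_1^2$, which is positive on $\cC$. One may take $\bar\psi=2.01$ and $D=10\sqrt2\,I$. At $\Gamma=250$ and $\beta=0.05$, the certificate for \eqref{eq:source} requires $h(x_0)\ge0.4$, and its constant tightening accumulates at about one unit per second.

Use the same two numbers in \eqref{eq:hot}, recalling that they now act on a prediction error. Then \eqref{eq:trade} gives $\tau_\kappa<0.019$. By Theorem~\ref{thm:main}, the envelope tuner is safe from every point of $\cC$, and its conservatism over the infinite horizon totals less than $3.4$.

\section{Conclusions}

With exact data and a known parameter set, a large adaptation gain is needed neither for safety nor for recovering the known-parameter filter, both for matched systems and for fully actuated robots. What the gain controls is the total conservatism. On the test plant, its minimax value at the nominal parameter is the product of the regressor bound, the reaction time of the tuner, and the sum of the semi-axes of the parameter set. This is exact for first order gains and holds within $25/16$ for all gain profiles. It remains open whether that factor can be replaced by one, and how the price changes under persistent noise or input limits.

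\end{document}
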